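# Optimal Observation Locations for Time-Varying Hyperbolic Systems on a Torus in the Limit of Many Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal sensor locations for the Kalman filter and smoother are known to exist, but little is known about where they lie. This question is studied as the number $m$ of noisy point sensors tends to infinity, for time-varying strictly hyperbolic systems on the $d$-dimensional torus. The systems have a diagonal principal part and satisfy a nonresonance condition, and they include transport and wave equations. The covariances are pseudodifferential of order $-2s$ with $s>d/2$. Either there is no model noise and an observability inequality holds, or $s<d$ and the sensors read the full state and may be placed anywhere. In both cases $m^{1-d/(2s)}$ times the minimal cost converges to the minimum of a convex functional, which is given by finite-dimensional Kalman problems along rays. Every limit distribution of optimal locations minimizes this functional. For steady incompressible transport without model noise and a sufficiently long flow box as target, the limit is computed explicitly and is concentrated on finitely many hypersurfaces.

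**Keywords:** Kalman filter, Kalman smoother, optimal observation location, hyperbolic systems, Γ-convergence

## 1 Introduction

The accuracy of a network that monitors a pollutant or a wave field depends on its layout. A standard criterion for the layout is the trace of the error covariance of the Kalman filter [2]. For the dual problem of linear-quadratic control, Morris [8] proved existence and approximation theorems for optimal actuator locations. Wu, Jacob and Elbern [17] obtained such theorems for time-varying systems on a finite horizon, for both the filter and the smoother, with atmospheric transport as their application. These results justify a numerical search. They do not say where the optimal locations are, or what accuracy $m$ sensors can reach. The effect of the number of sensors has been examined through bounds and experiments [15], [16], [18].

Two other lines of work come closer to these questions. For static random processes, Sacks and Ylvisaker [12] and Ritter [11] found asymptotically optimal sampling densities. Le Gratiet and Garnier [7] obtained error rates for noisy observations, and Silverman [13] described smoothing by a local filter that depends on the design density. The description of designs by measures is due to Kiefer and Wolfowitz [6]. For waves, observability is governed by rays [1], [10]. Dehman and Lebeau [5] identified the leading part of the Gramian as an average along rays, and Lemma 3.3 below is a version of their argument. Observation sets for waves are optimized, for other criteria, in [3], [9]. To our knowledge, neither the sharp asymptotics of the minimal Kalman cost nor the limit distribution of the optimal locations was known for a hyperbolic equation.

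In this paper we determine both, on the torus and for covariances of order $-2s<-d$. We treat observable systems without model noise. We also treat systems with model noise when $s<d$ and the sensors read the full state and may be placed anywhere. Under the precise assumptions (A1)–(A5), the minimal cost $\hat\ell_m$ of $m$ point sensors satisfies
$$\lim_{m\to\infty}m^{\theta}\hat\ell_m=\min_\rho\mathcal E(\rho),\qquad \theta=1-\frac d{2s},$$
and the empirical measures of optimal locations accumulate only at minimizers of the convex functional $\mathcal E$. For example, consider the filter on $[0,b]$ for transport by an incompressible flow $\varphi_t$, with initial and model covariances $(1-\Delta)^{-s}$ and error weight $w$. For a sensor density $\rho$,
$$\mathcal E(\rho)=\iint w(\varphi_by)\,p(b)\,\frac{dy\,d\xi}{(2\pi)^d},\qquad \dot p=|D\varphi_t(y)^{-\top}\xi|^{-2s}-\rho(\varphi_ty)\,p^2,\quad p(0)=|\xi|^{-2s}.$$
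Thus a nonconvex problem for an operator Riccati equation becomes a convex problem for scalar ones. Singular measures $\rho$ have to be admitted, because the minimizer can be singular. Domains with boundary and diffusion of fixed strength are not treated.

In Section 2 we formulate the problem and its dual, and in Section 3 we define the Kalman problems along rays. Section 4 gives a lower bound for all configurations. In Section 5 we show that this bound is attained and that optimal locations converge. We also prove that the limit is unique for nondegenerate problems with elliptic model noise. Finally, in Section 6 we add weak diffusion and solve the limit problem explicitly for a transport equation and a wave equation.

## 2 Existence of optimal observation locations and duality

Throughout, $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, $X=L^2(\mathbb T;\mathbb C^N)$, and $X^k$, $k\in\mathbb R$, are the Sobolev spaces. Real systems are complexified. We write $z=(y,\xi)\in Z=\mathbb T\times(\mathbb R^d\setminus\{0\})$. The classical matrix pseudodifferential operators of order $n$ form the class $\Psi^n$. For $K\in\Psi^n$, $\sigma(K)$ is the homogeneous symbol of order $n$, which may vanish. All coefficients are smooth in $t\in[0,b]$.

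We consider the system and the observations
$$dx=A(t)x\,dt+D(t)\,dW,\quad x(0)=D_0W_0,\qquad dY_i=(H(t)x(t))(r_i)\,dt+dV_i,$$
where $r=(r_1,\dots,r_m)\in\Omega^m$. The spatial white noise $W_0$, the cylindrical Wiener process $W$ and the standard Brownian motions $V_i$ are independent. We assume:

**(A1)** $A=-i\operatorname{diag}(A_1,\dots,A_N)+B$, with scalar symmetric $A_j(t)\in\Psi^1$ and $B(t)\in\Psi^0$. The symbols $a_j=\sigma(A_j)$ are pairwise distinct at every $(t,z)$.

**(A2)** $D_0,D(t)\in\Psi^{-s}$ with $s>d/2$, and $H(t)\in\Psi^0$ has any finite number of rows.

Let $\Phi_j^t(z)=(y_j(t,z),\xi_j(t,z))$ be the flow of $\dot y=\partial_\xi a_j$, $\dot\xi=-\partial_ya_j$, started at time $0$. It preserves $dz$ and commutes with dilations of $\xi$.

**(A3)** Either $p_0:=\sigma(D_0D_0^*)$ is diagonal, or the numbers $a_j(t,\Phi_j^tz)$ are pairwise distinct at every $(t,z)$.

**(A4)** $\Omega$ is $\mathbb T$ or the closure of a nonempty open set with Lipschitz boundary. The weight $w:\mathbb T\to[0,\infty)$ is bounded and continuous almost everywhere.

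Assumptions (A1) and (A3) hold for scalar transport equations with smooth coefficients. They also hold for wave equations with smooth time-varying coefficients, written as a pair of half-wave equations, since then $a_1>0>a_2$. By (A1) the evolution operator $M(t,t')$ exists for all $t,t'\in[0,b]$ and is uniformly bounded on each $X^k$ [14, Ch. 7, §7].

Fix $\tau\in[0,b]$. Let $P_r$ be the error covariance of the best linear estimate of $x(\tau)$ from the observations on $[0,b]$. This is the filter if $\tau=b$ and the smoother otherwise. The cost and its optimal value are
$$\ell(r)=\operatorname{tr}(wP_r),\qquad \hat\ell_m=\inf_{r\in\Omega^m}\ell(r).$$
For $w=1$ this is the nuclear norm criterion of [17].

Put $\varepsilon=m^{-1/(2s)}$ and $\rho_r=m^{-1}\sum_i\delta_{r_i}$. For $g=(g_0,g_1)\in\mathcal G=X\oplus L^2(0,b;X)$ let
$$x_g(t)=\varepsilon^{-s}\Big(M(t,0)D_0g_0+\int_0^tM(t,t')D(t')g_1(t')\,dt'\Big),\qquad \|x_g(t)\|_{X^s}\le C\varepsilon^{-s}\|g\|. \tag{2.1}$$
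For a finite positive measure $\rho$ on $\mathbb T$ define
$$Lg=x_g(\tau),\qquad \langle J_\rho g,g\rangle=\int_0^b\!\!\int|Hx_g|^2\,d\rho\,dt,$$
$$P^\varepsilon_\rho=L(I+J_\rho)^{-1}L^*,\qquad \mathcal E_\varepsilon(\rho)=\varepsilon^d\operatorname{tr}(wP^\varepsilon_\rho).$$
Since $s>d/2$, the operator $J_\rho$ is bounded and $L$ is Hilbert–Schmidt.

**Theorem 2.1.** *We have $m^\theta\ell(r)=\mathcal E_\varepsilon(\rho_r)$, and optimal locations exist for every $m$.*

*Proof.* The state is $\varepsilon^sx_g$ with $g=(W_0,\dot W)$. The map $\mathcal Cg=(m^{-1/2}(Hx_g)(r_i))_i$ satisfies $\mathcal C^*\mathcal C=J_{\rho_r}$. The estimate $\int\langle dY,u\rangle$ of $\langle x(\tau),f\rangle$ has mean square error
$$\|\varepsilon^sL^*f-\mathcal C^*u\|^2+\|u\|^2. \tag{2.2}$$
Its minimum over $u$ is $\varepsilon^{2s}\langle P^\varepsilon_{\rho_r}f,f\rangle$, and $\varepsilon^{2s-d}=m^{-\theta}$. Since $X^s$ embeds in a Hölder space, $J_{\rho_r}$ is norm continuous in $r$. Hence $\ell$ is continuous on the compact set $\Omega^m$. ∎

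For $\tau=b$, (2.2) is the linear-quadratic cost $\|D_0^*\lambda(0)\|^2+\int_0^b(\|D^*\lambda\|^2+|u|^2)\,dt$ of the system $-\dot\lambda=A^*\lambda-\sum_iH^*(u_i\delta_{r_i})$, $\lambda(b)=f$. After time reversal, our results on the filter are therefore also results on optimal point actuators.

Completing the square gives, for every bounded operator $F$ on $X$,
$$\operatorname{tr}(F^*P^\varepsilon_\rho F)=\max_G\big\{2\operatorname{Re}\operatorname{tr}(F^*LG)-\|G\|_{HS}^2-\operatorname{tr}(G^*J_\rho G)\big\}, \tag{2.3}$$
where $G:X\to\mathcal G$ ranges over the Hilbert–Schmidt operators.

## 3 Kalman filter and smoother along rays

We first describe how much observation each ray receives.

**Definition 3.1.** For a finite positive measure $\rho$, let $\nu^j=\nu^j[\rho]$ be the image of $dt\,\rho(dy)\,d\xi$ under the bijection $(t,y,\xi)\mapsto(t,(\Phi_j^t)^{-1}(y,\xi))$ of $[0,b]\times Z$. Lebesgue decomposition of the $z$-marginal and disintegration give
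$$\nu^j=\nu^j_z(dt)\,dz+\nu^j_{\rm sing},$$
where $\nu^j_{\rm sing}$ is carried by $[0,b]\times Z_0$ for a null set $Z_0$. We call $\nu_z[\rho]=(\nu_z^1,\dots,\nu_z^N)$ the *ray measures* of $\rho$.

The ray measures depend linearly on $\rho$. If $\rho$ is a density, then $\nu_z^j=\rho(y_j(t,z))\,dt$.

For an $N\times N$ family $K(t)\in\Psi^n$ put $K^\flat(t,z)=\operatorname{diag}\big(\sigma(K_{jj})(t,\Phi_j^tz)\big)$. Let $\beta=B^\flat$ and $q=(DD^*)^\flat$, and let $h_j(t,z)$ be the $j$th column of $\sigma(H)(t,\Phi_j^tz)$. For fixed $z$ and $g\in\mathbb C^N\oplus L^2(0,b;\mathbb C^N)$ consider
$$\dot\chi=\beta\chi+q^{1/2}g_1,\qquad\chi(0)=p_0^{1/2}g_0 .$$
Given finite positive measures $\nu=(\nu^1,\dots,\nu^N)$ on $[0,b]$, put $L_zg=\chi(\tau)$ and $\langle J_{z,\nu}g,g\rangle=\sum_j\int|h_j|^2|\chi_j|^2d\nu^j$.

**Definition 3.2.** The *ray covariance* is the matrix $p(z,\nu)=L_z(I+J_{z,\nu})^{-1}L_z^*$. The *limit cost* is
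$$\mathcal E(\rho)=(2\pi)^{-d}\int_Ze_w(z,\nu_z[\rho])\,dz,\qquad e_w(z,\nu)=\sum_jw(y_j(\tau,z))\,p_{jj}(z,\nu).$$

Thus $p$ is the error covariance of an $N$-dimensional Kalman problem. For $\tau=b$ and a density $\rho$, it is the final value of the solution of
$$\dot p=\beta p+p\beta^*+q-p\operatorname{diag}\big(|h_j|^2\rho(y_j)\big)p,\qquad p(0)=p_0 .$$

The map $\nu\mapsto p(z,\nu)$ is convex and decreasing, and $p(z,c\nu)\le p(z,\nu)/c$ for $0<c\le1$. It is weakly continuous, because the trajectories with $\|g\|\le1$ are relatively compact in $C[0,b]$.

Since $p(z,0)$ is homogeneous of degree $-2s$ in $\xi$, the value $\mathcal E(0)$ is $0$ or $\infty$. We call the problem *nondegenerate* if $\mathcal E(0)=\infty$. This holds, for instance, if $p_0$ has a positive diagonal and $\int w>0$. It implies $\mathcal E(\rho)>0$ for all $\rho$, because $p(z,\nu)\ge p(z,0)/(1+\|J_{z,\nu}\|)$.

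We need the analogue of (2.3). For an $N\times N$ matrix $\lambda_0$ and a matrix function $\lambda_1(t)$, let
$$\dot\chi=\beta\chi+q\lambda_1,\quad\chi(0)=p_0\lambda_0,\qquad \mathcal Q(\lambda)=\operatorname{tr}\Big(\lambda_0^*p_0\lambda_0+\int_0^b\lambda_1^*q\lambda_1\,dt\Big), \tag{3.1}$$
and let $\chi_j$ be the $j$th row of $\chi$. Then for every matrix $\psi$,
$$\operatorname{tr}(\psi^*p\psi)=\sup_\lambda\Big\{2\operatorname{Re}\operatorname{tr}(\psi^*\chi(\tau))-\mathcal Q(\lambda)-\sum_j\int|h_j|^2|\chi_j|^2d\nu^j\Big\}. \tag{3.2}$$
Indeed, the inputs $(p_0^{1/2}\lambda_0,q^{1/2}\lambda_1)$ are dense in the orthogonal complement of the inputs with zero trajectory. It suffices to let $\lambda$ range over the countable set of polynomials with complex rational coefficients. If $p_0$ and $\psi$ are diagonal, the entries decouple and diagonal $\lambda$ suffice.

Next we relate the ray systems to the original system. A *symbol* will be a matrix function $\chi\in C_c^\infty(Z)$. It may depend piecewise smoothly on $t$, with support in a fixed compact set. Put
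$$\operatorname{Op}(\chi)f(y)=\sum_{k\in\mathbb Z^d}\chi(y,\varepsilon k)\hat f_ke^{ik\cdot y}.$$
We write $T=O_*(\varepsilon^\alpha)$ if $\|T\|_{X^k\to X^l}\le C_{k,l}\,\varepsilon^{\alpha+k-l}$ for all real $k,l$, uniformly in time. This property is preserved by adjoints and by composition with operators that are bounded on every $X^k$.

For every real $n$, the functions $\varepsilon^{-n}\chi(y,\varepsilon\xi)$ are bounded in the symbol class $S^n_{1,0}$. The standard calculus [14, Ch. 7, §§3–5] therefore gives $\operatorname{Op}(\chi)=O_*(1)$ and, modulo $O_*(\varepsilon)$,
$$\operatorname{Op}(\chi)^*\equiv\operatorname{Op}(\chi^*),\qquad\operatorname{Op}(\chi)\operatorname{Op}(\tilde\chi)\equiv\operatorname{Op}(\chi\tilde\chi),\qquad\varepsilon^nK\operatorname{Op}(\chi)\equiv\operatorname{Op}(\sigma(K)\chi)\quad(K\in\Psi^n).$$
Let $U_j(t)$ be the unitary solution of $\dot U_j=-iA_jU_j$, $U_j(0)=I$, and let $U=\operatorname{diag}(U_j)$. Egorov's theorem [14, Ch. 7, §8], applied to the same bounded families, gives modulo $O_*(\varepsilon)$
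$$U_j\operatorname{Op}(\chi)U_j^*\equiv\operatorname{Op}\big(\chi\circ(\Phi_j^t)^{-1}\big),\qquad\varepsilon^nKU_j\operatorname{Op}(\chi)\equiv U_j\operatorname{Op}\big((\sigma(K)\circ\Phi_j^t)\chi\big). \tag{3.3}$$

If $T=O_*(\varepsilon^\alpha)$, then $T$ has a continuous kernel and
$$\|T\|_{HS}\le C\varepsilon^{\alpha-d/2},\qquad\|T\|_{\rm tr}+\sup_y|T(y,y)|\le C\varepsilon^{\alpha-d}. \tag{3.4}$$
To see this, let $E=(1-\varepsilon^2\Delta)^{d/2}$. Then $\|ETE\|\le C\varepsilon^\alpha$, while $\|E^{-1}\|_{HS}$ and $\|E^{-1}\delta_y\|$ are $O(\varepsilon^{-d/2})$. Finally, Riemann sums give, uniformly in $y$,
$$(2\pi\varepsilon)^d\operatorname{Op}(\chi)(y,y)=\int\chi(y,\xi)\,d\xi+O(\varepsilon). \tag{3.5}$$

The following lemma shows that couplings between different components average out.

**Lemma 3.3.** *For $K(t)\in\Psi^n$ and a symbol $\chi(t)$, uniformly in $t_1,t_2$,*
$$\varepsilon^n\int_{t_1}^{t_2}U^*KU\operatorname{Op}(\chi)\,dt=\operatorname{Op}\Big(\int_{t_1}^{t_2}K^\flat\chi\,dt\Big)+O_*(\varepsilon).$$
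*This remains true if $\operatorname{Op}(\tilde\chi(t))$ and $\tilde\chi(t)$ are inserted on the left of the two integrands, for a symbol $\tilde\chi$.*

*Proof.* The diagonal entries of $K$ are handled by (3.3). For $j\ne k$ choose $E(t)\in\Psi^{n-1}$ with $\sigma(E)=\sigma(K_{jk})/(i(a_j-a_k))$. Then
$$\frac d{dt}(U_j^*EU_k)=U_j^*(iA_jE-iEA_k+\dot E)U_k=U_j^*(K_{jk}+K')U_k,\qquad K'\in\Psi^{n-1}.$$
Integrate by parts on each interval of smoothness. In every resulting term an operator in $\varepsilon^n\Psi^{n-1}$ acts on an $O_*(1)$ operator, so the term is $O_*(\varepsilon)$. ∎

**Lemma 3.4.** *Let $K(t)\in\Psi^n$, let $\gamma(t)$ and $\chi_0$ be symbols, and let*
$$\dot S=AS+\varepsilon^nKU\operatorname{Op}(\gamma)+O_*(\varepsilon),\qquad S(0)=\operatorname{Op}(\chi_0)+O_*(\varepsilon).$$
*Then $S=U\operatorname{Op}(\chi)+O_*(\varepsilon)$, where $\dot\chi=\beta\chi+K^\flat\gamma$ and $\chi(0)=\chi_0$. The same holds backwards from any time $t_1$, with $\dot S,\dot\chi,A,\beta$ replaced by $-\dot S,-\dot\chi,A^*,\beta^*$ and with data $U(t_1)\operatorname{Op}(\chi(t_1))+O_*(\varepsilon)$.*

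*Proof.* By Lemma 3.3,
$$\mathcal R(t)=\int_0^t\big(U^*BU\operatorname{Op}(\chi)+\varepsilon^nU^*KU\operatorname{Op}(\gamma)-\operatorname{Op}(\dot\chi)\big)dt'=O_*(\varepsilon).$$
The operator $\tilde S=U(\operatorname{Op}(\chi)+\mathcal R)$ satisfies $\frac d{dt}\tilde S=A\tilde S+\varepsilon^nKU\operatorname{Op}(\gamma)-BU\mathcal R$. Duhamel's formula gives $S-\tilde S=O_*(\varepsilon)$. The backward equation has the same principal part, so the same proof applies. ∎

## 4 Lower bound of the minimal cost

The next theorem requires no regularity of the network. The sensors may cluster or lie on lower-dimensional sets.

**Theorem 4.1.** *Assume (A1)–(A4). If finite positive measures $\rho_\varepsilon$ converge weakly to $\rho$, then*
$$\liminf_{\varepsilon\to0}\mathcal E_\varepsilon(\rho_\varepsilon)\ge\mathcal E(\rho).$$

*Proof.* There are smooth $\omega_n\ge0$ with $\omega_n^2\le w$ and $\omega_n^2\to w$ almost everywhere. By Fatou's lemma we may assume that $w=\omega^2$ with $\omega$ smooth. Put $\psi=\operatorname{diag}(\omega(y_j(\tau,z)))$.

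Take symbols $\lambda_0$ and $\lambda_1(t)$, diagonal if $p_0$ is diagonal, and define $\chi$ by (3.1). In (2.3) we use $F=\omega U(\tau)$ and
$$G=\big(\varepsilon^{-s}D_0^*\operatorname{Op}(\lambda_0),\ \varepsilon^{-s}D^*U\operatorname{Op}(\lambda_1)\big). \tag{4.1}$$
Let $S(t)f=x_{Gf}(t)$. Lemma 3.4 with $K=DD^*$ gives
$$S=U\operatorname{Op}(\chi)+O_*(\varepsilon). \tag{4.2}$$
By (3.3)–(3.5) and Lemma 3.3,
$$(2\pi\varepsilon)^d\operatorname{tr}(F^*LG)\to\int\operatorname{tr}(\psi\chi(\tau))\,dz,\qquad(2\pi\varepsilon)^d\|G\|_{HS}^2\to\int\mathcal Q(\lambda)\,dz .$$

The remaining term is $\operatorname{tr}(G^*J_{\rho_\varepsilon}G)=\int\operatorname{tr}T(y,y)\,\rho_\varepsilon(dy)$, where $T=\int_0^bHSS^*H^*dt$. By (3.3) and (4.2),
$$T=\sum_{j,k}\int_0^bU_j\operatorname{Op}(\zeta_{jk})U_k^*\,dt+O_*(\varepsilon),\qquad\zeta_{jk}=h_j\chi_j\chi_k^*h_k^* .$$
Let $j\neq k$. If $p_0$ is diagonal, then $\zeta_{jk}=0$. Otherwise $\zeta=\zeta_{jk}/(a_j\circ\Phi_j^t-a_k\circ\Phi_k^t)$ is a symbol by (A3), and (3.3) and its adjoint give
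$$U_j\operatorname{Op}(\zeta_{jk})U_k^*=i\varepsilon\frac d{dt}\big(U_j\operatorname{Op}(\zeta)U_k^*\big)+O_*(\varepsilon).$$
In both cases the terms with $j\ne k$ contribute $O_*(\varepsilon)$ to $T$. Hence (3.3)–(3.5) yield, uniformly in $y$,
$$(2\pi\varepsilon)^d\operatorname{tr}T(y,y)\to\sum_j\int_0^b\!\!\int\big(|h_j|^2|\chi_j|^2\big)\big(t,(\Phi_j^t)^{-1}(y,\xi)\big)\,d\xi\,dt .$$
The limit is continuous in $y$, so we can pass to the limit in its integral against $\rho_\varepsilon$. With $\nu^j=\nu^j[\rho]$ we obtain
$$(2\pi)^d\liminf\mathcal E_\varepsilon(\rho_\varepsilon)\ge\int\big(2\operatorname{Re}\operatorname{tr}(\psi\chi(\tau))-\mathcal Q(\lambda)\big)dz-\sum_j\int|h_j|^2|\chi_j|^2d\nu^j. \tag{4.3}$$

It remains to optimize $\lambda$ ray by ray, by a localization argument that is standard in Γ-convergence [4]. Enumerate the countable set in (3.2) as $\lambda^{(1)}=0,\lambda^{(2)},\dots$, keeping only diagonal elements if $p_0$ is diagonal. Let $e_n(z)$ be the expression in braces in (3.2) for $\lambda^{(n)}$ and $\nu_z[\rho]$. It is locally integrable.

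Take disjoint compact sets $K_1,\dots,K_{n_0}\subset Z\setminus Z_0$. Insert $\lambda=\sum_n\zeta_n\lambda^{(n)}$ in (4.3), where the smooth cutoffs $\zeta_n$ tend pointwise and boundedly to $1_{K_n}$, with supports in a fixed compact set. By dominated convergence the right side tends to $\sum_n\int_{K_n}e_n\,dz$. By inner regularity, the supremum over the sets $K_n$ is $\int\max_{n\le n_0}e_n\,dz$. As $n_0\to\infty$, this increases to $(2\pi)^d\mathcal E(\rho)$. ∎

With model noise, the upper bound will require $s<d$. This restriction cannot be removed.

**Corollary 4.2.** *Assume (A1)–(A4) with $N=1$, $\tau=b$, $q>0$, $\int w>0$ and $s\ge d$. Then $m^\theta\hat\ell_m\to\infty$.*

*Proof.* By Theorem 4.1 and weak compactness, it suffices to show that $\mathcal E(\rho)=\infty$ for every probability measure $\rho$. On $Z_n=\{2^{-n-1}<|\xi|\le2^{-n}\}$, $n\geq1$, we have $q\ge c\,2^{2ns}$. Let $I_n=[b-b2^{-ns},b]$. Since the flow changes $|\xi|$ by a bounded factor, $\int_{Z_n}\nu_z(I_n)\,dz\le C2^{-ns}|Z_n|$.

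In (3.2) choose $\chi$ to vanish before $I_n$ and to increase linearly on $I_n$ to the value $\alpha\,w(y(b,z))^{1/2}$. This gives $\int_{Z_n}e_w\,dz\ge(c\alpha-C2^{-ns}\alpha^2)|Z_n|$. The best $\alpha$ yields $c'2^{n(s-d)}$, and the sum over $n$ diverges. ∎

## 5 Convergence of optimal observation locations

Let $\mathcal D$ be the set of smooth probability densities with compact support in the interior of $\Omega$. The rays describe frequencies of order $1/\varepsilon$. To control lower frequencies we assume:

**(A5)** One of the following holds.

(i) $D=0$, and there are $\rho_*\in\mathcal D$, an open set $\mathcal O\supset\operatorname{supp}w$ and a constant $C$ such that
$$\|M(\tau,0)x\|^2_{L^2(\mathcal O)}\le C\int_0^b\!\!\int|H(t)M(t,0)x|^2\rho_*\,dy\,dt,\qquad x\in X.$$

(ii) $s<d$, $\Omega=\mathbb T$, and $\|H(t)x\|\ge c\|x\|$ for some $c>0$ and all $t,x$. In this case we let $\mathcal O=\mathbb T$ and take $\rho_*$ constant.

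For transport with $H=I$, the inequality in (i) holds if every trajectory that lies in $\operatorname{supp}w$ at time $\tau$ meets the interior of $\Omega$ during $[0,b]$. For the time-invariant wave equation it is the usual observability inequality under the geometric control condition [1], [10].

Let $f_k$ be any normalized function $e^{ik\cdot y}v$ with $v\in\mathbb C^N$, and let $\langle k\rangle=(1+|k|^2)^{1/2}$. We assume (A1)–(A5) for the rest of this section.

**Lemma 5.1.** *Let $\omega\in C_c^\infty(\mathcal O)$ and $\rho\ge\delta\rho_*$ with $\delta>0$. Put $s'=0$ in case (i) and $s'=s$ in case (ii). Then*
$$\langle P^\varepsilon_\rho\,\omega f_k,\omega f_k\rangle\le C_{\omega,\delta}\min\big\{(\varepsilon\langle k\rangle)^{-2s},(\varepsilon\langle k\rangle)^{-s'}\big\}.$$

*Proof.* Let $f=\omega f_k$, so that $\|f\|_{X^l}\le C_l\langle k\rangle^l$. The left side is the supremum of $|\langle x_g(\tau),f\rangle|^2$ over all $g$ with $\|g\|^2+\langle J_\rho g,g\rangle\le1$. The first bound follows from (2.1). In case (i), the second bound follows from the observability inequality.

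In case (ii) we have $\int_0^b\|x_g\|^2dt\le C$, and we may assume $\varepsilon\langle k\rangle\le1$. For every $t$,
$$\langle x_g(\tau),f\rangle=\langle x_g(t),M(\tau,t)^*f\rangle+\varepsilon^{-s}\int_t^\tau\langle g_1,D^*M(\tau,t')^*f\rangle\,dt'. \tag{5.1}$$
Average over $t$ in a subinterval of $[0,b]$ of length $\eta$ that contains $\tau$. This gives
$$|\langle x_g(\tau),f\rangle|\le C\eta^{-1/2}+C\eta^{1/2}(\varepsilon\langle k\rangle)^{-s}.$$
Now take $\eta=b(\varepsilon\langle k\rangle)^s$. ∎

Since $s'<d<2s$, summation over $k$ shows that $\varepsilon^d\operatorname{tr}(\omega P_\rho^\varepsilon\omega)$ is bounded. Moreover, the modes with $\varepsilon|k|\notin[1/R,R]$ contribute at most
$$C(\varepsilon+1/R)^{d-s'}+CR^{d-2s}. \tag{5.2}$$
Fix a nonnegative $\omega_*\in C_c^\infty(\mathcal O)$ that equals $\sup\sqrt w$ near $\operatorname{supp}w$. Theorem 4.1, applied to the weight $\omega_*^2$ and the measure $\delta\rho_*$, gives
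$$\int_Ze_{\omega_*^2}(z,\nu_z[\delta\rho_*])\,dz<\infty\qquad\text{for every }\delta>0. \tag{5.3}$$
This integrand will serve as a majorant.

**Lemma 5.2.** *If $\rho\in\mathcal D$ and $\rho\ge\delta\rho_*$ for some $\delta>0$, then $\limsup\mathcal E_\varepsilon(\rho)\le\mathcal E(\rho)<\infty$.*

*Proof.* There are smooth $\omega_n$ with $w\le\omega_n^2\le\omega_*^2$ and $\omega_n^2\to w$ almost everywhere. By (5.3) and dominated convergence, we may assume $w=\omega^2$ with real $\omega\in C_c^\infty(\mathcal O)$.

Let $\alpha\in C_c^\infty(\mathbb R^d\setminus\{0\})$ satisfy $0\le\alpha\le1$, with $\alpha=1$ for $1/R\le|\xi|\le R$. Put $F=\omega\operatorname{Op}(\alpha)U(\tau)$. The difference between $\mathcal E_\varepsilon(\rho)$ and $\varepsilon^d\operatorname{tr}(F^*P_\rho^\varepsilon F)$ is bounded by (5.2). By (3.3),
$$F=U(\tau)\operatorname{Op}(\psi)+O_*(\varepsilon),\qquad\psi=\operatorname{diag}\big((\omega\alpha)\circ\Phi_j^\tau\big).$$

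For each $z$ let $g$ solve $(I+J_{z,\nu_z})g=L_z^*\psi$, and let $\chi$ be its trajectory, so that $\chi(\tau)=p\psi$. Written out, this equation says that $g=(p_0^{1/2}\lambda(0),q^{1/2}\lambda)$, where
$$\dot\chi=\beta\chi+q\lambda,\quad\chi(0)=p_0\lambda(0),\qquad\lambda(t)=1_{t\le\tau}\,e^{\int_t^\tau\beta^*}\psi-\int_t^be^{\int_t^{t'}\beta^*}(H^*\rho H)^\flat\chi\,dt'.$$
This is a uniquely solvable linear two-point boundary value problem whose coefficients and data are smooth in $z$. Its solution vanishes where $\psi=0$. Hence $\chi$ and $\lambda$ are symbols.

Define $G$ by (4.1) with $\lambda_0=\lambda(0)$ and $\lambda_1=\lambda$, and let $S$ be as in (4.2). Then
$$L^*F-J_\rho G=\big(\varepsilon^{-s}D_0^*\,\Xi(0),\ \varepsilon^{-s}D^*\Xi\big),\qquad\Xi(t)=1_{t\le\tau}M(\tau,t)^*F-\int_t^bM(t',t)^*H^*\rho HS\,dt'.$$
The backward part of Lemma 3.4, applied to each of the two terms, gives $\Xi=U\operatorname{Op}(\lambda)+O_*(\varepsilon)$. By (3.4), the residual $\mathcal R=L^*F-(I+J_\rho)G$ satisfies $\|\mathcal R\|_{HS}=O(\varepsilon^{1-d/2})$, and $\|L^*F\|_{HS}=O(\varepsilon^{-d/2})$. Since $P_\rho^\varepsilon F=S(\tau)+L(I+J_\rho)^{-1}\mathcal R$, we get
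$$\varepsilon^d\operatorname{tr}(F^*P_\rho^\varepsilon F)=\varepsilon^d\operatorname{tr}(F^*S(\tau))+O(\varepsilon)\to(2\pi)^{-d}\int\operatorname{tr}(\psi p\psi)\,dz\le\mathcal E(\rho).$$
Let $R\to\infty$. ∎

To reach singular measures, we show that mollification recovers the ray measures.

**Lemma 5.3.** *For every probability measure $\rho$ on $\Omega$ there are $\rho_\eta\in\mathcal D$ such that, as $\eta\to0$, $\rho_\eta\to\rho$ weakly and $\nu_z[\rho_\eta]\to\nu_z[\rho]$ weakly for almost every $z$.*

*Proof.* Split $\rho$ by a partition of unity. By linearity it suffices to treat one piece. The Lipschitz condition then provides a smooth, compactly supported probability density $\kappa$ on $\mathbb R^d$ such that $\operatorname{supp}\rho+\eta\operatorname{supp}\kappa$ lies in the interior of $\Omega$ for small $\eta>0$. Put $\rho_\eta=\rho*\eta^{-d}\kappa(\cdot/\eta)$ and $\tilde\kappa=\kappa\otimes\kappa$. For $u\in C[0,b]$, Definition 3.1 gives
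$$\int_0^bu(t)\rho_\eta(y_j(t,z))\,dt=\eta^{-2d}\int u(t)\,\tilde\kappa\Big(\frac{\Phi_j^tz-\Phi_j^tz'}\eta\Big)\,d\nu^j(t,z').$$

Substitute $z'=z+\eta v$. For almost every $z$, the measures $\eta^{-2d}\nu^j(dt,z+\eta\,dv)$ converge vaguely to $\nu_z^j(dt)\,dv$. This is Lebesgue's differentiation theorem for the $z$-marginals of $u\nu^j$, with $u$ in a countable dense subset of $C[0,b]$. The integrands have supports in a fixed compact set and converge uniformly to $u(t)\tilde\kappa(-D\Phi_j^t(z)v)$. Since $\det D\Phi_j^t=1$, the limit of the integrals is $\int u\,d\nu_z^j$. ∎

The next lemma replaces a density by exactly $m$ sensors.

**Lemma 5.4.** *For $\rho\in\mathcal D$ there are $r^m\in\Omega^m$ with $\rho_{r^m}\to\rho$ weakly and $\mathcal E_\varepsilon(\rho_{r^m})\le(1+o(1))\mathcal E_\varepsilon(\rho)$.*

*Proof.* Fix a small $\delta>0$. Take a grid of cubes of diameter at most $\delta$, and keep the cubes $Q$ with $c_Q=\max_Q\rho>0$. If the grid is fine enough, they lie in $\Omega$ and $c=\sum c_Q|Q|\le1+\delta$. Divide $Q$ into $n^d$ equal cells, where $n=\lfloor(mc_Q|Q|/c)^{1/d}\rfloor$, and put a sensor at each midpoint. Place the remaining $o(m)$ sensors anywhere in $\Omega$.

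Let $\bar u$ be the function that equals, on each cell, the midpoint value of $u$. Apply the Sobolev and Poincaré inequalities on the cells, and then interpolation on $Q$. With $l$ ranging over $\{1,\dots,\lfloor s\rfloor\}\cup\{s\}$, this gives
$$\|u-\bar u\|_{L^2(Q)}\le C_Q\sum_ln^{-l}\|u\|_{W^{l,2}(Q)}\le\delta\|u\|_{L^2(Q)}+C_\delta n^{-s}\|u\|_{W^{s,2}(Q)}.$$
Since $c_Q|Q|n^{-d}=(c+o(1))/m$, it follows for large $m$ that
$$\int|u|^2\rho\,dy\le(1+C\delta)\int|u|^2d\rho_r+C_\delta m^{-2s/d}\|u\|_{X^s}^2,$$
where $C$ is an absolute constant. Take $u=Hx_g(t)$ and use (2.1) with $\varepsilon^{-2s}=m$. Then
$$J_\rho\le(1+C\delta)J_{\rho_r}+C_\delta m^{1-2s/d}I .$$
The last term tends to zero because $s>d/2$. If $\delta\to0$ slowly enough, then $\rho_r\to\rho$ and $I+J_\rho\le(1+o(1))(I+J_{\rho_r})$. Inverting this inequality proves the claim. ∎

We can now prove the main result.

**Theorem 5.5.** *Assume (A1)–(A5), and let $\theta=1-d/(2s)$.*

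1. *For every probability measure $\rho$ on $\Omega$ there are $r^m\in\Omega^m$ with $\rho_{r^m}\to\rho$ weakly and $m^\theta\ell(r^m)\to\mathcal E(\rho)$.*
2. *The functional $\mathcal E$ attains its minimum over the probability measures on $\Omega$, and*
$$\lim_{m\to\infty}m^\theta\hat\ell_m=\min\mathcal E<\infty .$$
*The minimum is positive if the problem is nondegenerate.*
3. *If $\hat r^m$ are optimal locations, every weak limit point of $\rho_{\hat r^m}$ minimizes $\mathcal E$.*

*Proof.* Let $\rho'=(1-\delta)\rho_\eta+\delta\rho_*$, with $\rho_\eta$ from Lemma 5.3. By Theorem 2.1 and Lemmas 5.2 and 5.4, there are locations whose empirical measures tend to $\rho'$ and for which $\limsup m^\theta\ell\le\mathcal E(\rho')$. Lemma 5.3, the weak continuity of $p(z,\cdot)$ and the majorant (5.3) give
$$\lim_{\eta\to0}\mathcal E(\rho')=\mathcal E\big((1-\delta)\rho+\delta\rho_*\big)\le\frac{\mathcal E(\rho)}{1-\delta}.$$
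A diagonal sequence, together with Theorem 4.1, proves part 1.

Consequently $\limsup m^\theta\hat\ell_m\le\inf\mathcal E\le\mathcal E(\rho_*)<\infty$. Every subsequence of $\rho_{\hat r^m}$ has a further subsequence that converges to a probability measure $\hat\rho$ on $\Omega$. Along it, Theorem 4.1 gives $\mathcal E(\hat\rho)\le\liminf m^\theta\hat\ell_m\le\inf\mathcal E$. This proves parts 2 and 3. ∎

Optimal locations for fixed $m$ need not be unique. Their limit is unique when noise drives every component.

**Theorem 5.6.** *Assume (A1)–(A5). If the problem is nondegenerate and $q$ is everywhere positive definite, then $\mathcal E$ has exactly one minimizer $\hat\rho$. Hence $\rho_{\hat r^m}\to\hat\rho$ for every choice of optimal locations.*

*Proof.* Let $\rho$ and $\rho'$ be minimizers. As in (2.3), $e_w(z,\nu)$ is the maximum of a functional that is strictly concave in the matrix-valued input $g$ and affine in $\nu$. Since $(\rho+\rho')/2$ is also a minimizer, for almost every $z$ its maximizer $g$ is a maximizer for both $\nu_z[\rho]$ and $\nu_z[\rho']$. Let $\chi$ be the trajectory of $g$. Subtracting the two Euler–Lagrange equations gives
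$$\sum_j\int|h_j|^2\chi_j\tilde\chi_j^*\,d\big(\nu_z^j[\rho]-\nu_z^j[\rho']\big)=0$$
for every trajectory $\tilde\chi$. Since $q>0$, these include all smooth paths that vanish at $t=0$. For almost every $z$ the ray measures have no atom at $0$. Therefore
$$\nu_z^j[\rho]=\nu_z^j[\rho']\quad\text{on }I_j(z)=\{t:h_j\chi_j\ne0\}. \tag{5.4}$$

Suppose that $\rho\ne\rho'$. Then $\rho''=\rho\wedge\rho'$ has mass less than one. The measures $\rho-\rho''$ and $\rho'-\rho''$ are mutually singular. Since the map in Definition 3.1 is bijective, so are their ray measures for almost every $z$. By (5.4) both vanish on $I_j(z)$. Thus $g$ also solves the Euler–Lagrange equation for $\rho''$, and $\mathcal E(\rho'')=\mathcal E(\rho)<\infty$. In particular $\rho''\ne0$.

Let $c=1/\rho''(\Omega)>1$. By monotonicity, $c\rho''$ is a minimizer. Applying (5.4) to it gives $c\nu_z^j[\rho'']=\nu^j_z[\rho]=\nu_z^j[\rho'']$ on $I_j(z)$, so these measures vanish there. Then $g$ is the maximizer for the zero measure, and $\mathcal E(0)=\mathcal E(\rho)<\infty$. This contradicts nondegeneracy. ∎

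## 6 Application

We first consider a concentration carried by a smooth divergence-free wind $v(t,y)$ with flow $\varphi_t$:
$$dx=\big(-v\cdot\nabla x+m^{-1/s}\operatorname{div}(K\nabla x)\big)dt+\gamma\Lambda^{-s}dW,\qquad x(0)=\Lambda^{-s}W_0. \tag{6.1}$$
Here $\Lambda=(1-\Delta)^{1/2}$, $\gamma\ge0$ is a constant, and $K(t,y)$ is a smooth, symmetric, positive semidefinite matrix. The sensors read $x$, so $H=I$. The rays are $(\varphi_ty,\xi(t))$ with $\xi(t)=D\varphi_t(y)^{-\top}\xi$. For $K=0$ this is a system of the type studied above. The factor $m^{-1/s}=\varepsilon^2$ makes the diffusion act at the resolution of the network.

**Corollary 6.1.** *Let $d/2<s<d$ and $\Omega=\mathbb T$, and let $w$ satisfy (A4) with $\int w>0$. Then Theorem 5.5 holds for (6.1), with $\beta=-\xi(t)\cdot K(t,\varphi_ty)\xi(t)$, $q=\gamma^2|\xi(t)|^{-2s}$ and $p_0=|\xi|^{-2s}$. If $\gamma>0$, the minimizer is unique.*

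*Proof.* Let $E=\operatorname{div}(K\nabla\,\cdot)\le0$. The operator $\Lambda^kE\Lambda^{-k}-E\in\Psi^1$ has a purely imaginary principal symbol, so $\operatorname{Re}\langle Ex,x\rangle_{X^k}\le C_k\|x\|_{X^k}^2$. Hence the forward evolution operator is bounded on each $X^k$, uniformly in $\varepsilon$. The operator $\varepsilon^2E$ preserves $O_*(\varepsilon)$, and Lemma 3.3 applies to it with $n=2$. Thus the proof of Lemma 3.4 holds with $B=\varepsilon^2E$.

Backward evolution of the state was used only in (5.1). There we keep the operator $M$ of pure transport and treat $\varepsilon^2Ex_g$ as a forcing. This adds the term $\int_t^\tau\langle x_g,\varepsilon^2EM(\tau,t')^*f\rangle\,dt'$, which is bounded by $C(\varepsilon\langle k\rangle)^2\le C$. So Lemma 5.1 still holds. Finally, $\mathcal E(0)=\infty$ because $\beta$ is bounded near $\xi=0$. The other proofs are unchanged. ∎

Now let $K=0$, $\gamma=0$ and $\Omega=\mathbb T$, and let $s>d/2$ be arbitrary. Then (A5)(i) holds because $M$ is unitary. Let $I_\rho$ be the density of the absolutely continuous part of $\int_0^b(\varphi_t^{-1})_\#\rho\,dt$. The ray covariance is $(|\xi|^{2s}+I_\rho(y))^{-1}$, and integration in $\xi$ gives
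$$\mathcal E(\rho)=c_{d,s}\int w(\varphi_\tau y)\,I_\rho(y)^{-\theta}dy,\qquad c_{d,s}=(2\pi)^{-d}\int_{\mathbb R^d}\frac{d\xi}{1+|\xi|^{2s}}. \tag{6.2}$$
For $v=0$ the minimizer is proportional to $w^{1/(1+\theta)}$, a local rule of the kind known for static designs. With wind, the minimizer can have no density at all.

Let $v$ be steady. Let $\Sigma$ be a compact smooth hypersurface transversal to $v$, possibly with boundary, and let $d\sigma$ be the flux measure on it. Let $T:\Sigma\to[b,\infty)$ be continuous, and assume that $(\sigma,t)\mapsto\varphi_t\sigma$ is injective for $0\le t\le T(\sigma)+b$. The target region is the flow box
$$\mathcal W=\{\varphi_t\sigma:\sigma\in\Sigma,\ 0<t<T(\sigma)\},\qquad w=1_{\mathcal W}.$$
For each $\sigma$ write $T=nb+\delta$ with $n\in\mathbb N$ and $0\le\delta<b$, and put $\Gamma=\delta(n+1)^{1+\theta}+(b-\delta)n^{1+\theta}$.

**Theorem 6.2.** *In this setting, for every $\tau\in[0,b]$,*
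$$\lim_{m\to\infty}m^\theta\hat\ell_m=c_{d,s}\Big(\int_\Sigma\Gamma^{1/(1+\theta)}d\sigma\Big)^{1+\theta}.$$
*The empirical measures of optimal locations converge to the probability measure proportional to*
$$\int_\Sigma\Gamma^{1/(1+\theta)}\sum_{j=1}^n\frac{n+1-j}{n(n+1)}\Big(\delta_{\varphi_{jb-\tau}\sigma}+\delta_{\varphi_{T-(j-1)b-\tau}\sigma}\Big)\,d\sigma .$$

*Proof.* Transporting $\rho$ by $\varphi_\tau$ reduces (6.2) to the case $\tau=0$. In the box $0\le t\le T+b$ we have $dy=d\sigma\,dt$. Write the restriction of $\rho$ to this box as $g(\sigma)\,d\sigma\,\mu_\sigma(dt)$ plus a part whose $\sigma$-marginal is singular. Here the $\mu_\sigma$ are probability measures and $\int g\,d\sigma\le1$. Almost everywhere in $\mathcal W$,
$$I_\rho(\varphi_t\sigma)=g(\sigma)\,\mu_\sigma((t,t+b]).$$

For $t\in(0,b)$ let $k(t)$ be the number of integers $j\ge0$ with $t+jb<T$. It equals $n+1$ for $t<\delta$ and $n$ otherwise. The $k(t)$ intervals $(t+jb,t+(j+1)b]$ are disjoint, so their masses have sum at most one. By strict convexity,
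$$\int_0^T\mu_\sigma((t,t+b])^{-\theta}dt\ge\int_0^bk(t)^{1+\theta}dt=\Gamma .$$
Equality holds exactly when $\mu_\sigma([0,t+jb])=j/k(t)$ for $0\le j\le k(t)$ and almost every $t$. Since $j/(n+1)\le j/n\le(j+1)/(n+1)$ for $j\le n$, these conditions define exactly one distribution function. Its measure is
$$\mu_\sigma=\sum_{j=1}^n\frac{n+1-j}{n(n+1)}\big(\delta_{jb}+\delta_{T-(j-1)b}\big).$$

Hölder's inequality gives $\int\Gamma g^{-\theta}d\sigma\ge(\int\Gamma^{1/(1+\theta)}d\sigma)^{1+\theta}$. Equality holds exactly when $g$ is the probability density proportional to $\Gamma^{1/(1+\theta)}$, which uses all the mass of $\rho$. Thus the minimizer is unique and has the stated form, and Theorem 5.5 applies. ∎

Although the error is weighted uniformly over a volume, all but $o(m)$ of the optimal sensors approach finitely many hypersurfaces across the wind. These are copies of the inflow and outflow boundaries of $\mathcal W$, moved along the flow. The limit network of the filter is that of the smoother for the initial state, moved upstream by the time $b$. If $T\equiv b$ and $\tau=0$, there is a single hypersurface. In that case, by (6.2) and Theorem 4.1, spreading the sensors uniformly over $\mathcal W$ multiplies the asymptotic cost by at least $1/(1-\theta)=2s/d$.

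Finally, we consider the recovery of an initial pressure from point measurements of a wave. Let $u_{tt}=\Delta u$, $u(0)=\Lambda^{-s}W_0$ and $u_t(0)=0$, and let the sensors read $u$. We take $\tau=0$ and $\Omega=\mathbb T$, and let $w$ be the indicator of the ball $B_R$ about the origin.

**Theorem 6.3.** *If $d\ge2$, $s>d/2$ and $2R\le b<\pi-R$, then the empirical measures of optimal locations converge to the probability density on $B_R$ proportional to*
$$(R^2-|y|^2)^{-\theta/(2+2\theta)} .$$

*Proof.* In the variables $x_{1,2}=(u\pm i\Lambda^{-1}u_t)/\sqrt2$ we have $a_{1,2}=\pm|\xi|$, $\beta=0$ and $h_1=h_2=2^{-1/2}$. All four entries of $p_0$ equal $|\xi|^{-2s}/2$. Condition (A5)(i), with constant $\rho_*$, follows mode by mode from Fourier series.

For a unit vector $\vartheta$, let $I_\vartheta$ be the density of the absolutely continuous part of $\int_{-b}^b\rho(\cdot+t\vartheta)\,dt$. Then $\operatorname{tr}p=(|\xi|^{2s}+I_{\xi/|\xi|}(y)/4)^{-1}$. Hence $\mathcal E(\rho)$ is $4^\theta c_{d,s}$ times the average over $\vartheta$ of $\int_{B_R}I_\vartheta^{-\theta}dy$.

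Only the restriction of $\rho$ to $\overline{B}_{R+b}$ matters, and we regard it as a measure on $\mathbb R^d$. Let $g_\vartheta$ be the density of the absolutely continuous part of its projection onto $\vartheta^\perp$. Then $\int g_\vartheta\le1$ and
$$\int_{B_R}I_\vartheta^{-\theta}dy\ge\int_{y'\in\vartheta^\perp,\ |y'|<R}2(R^2-|y'|^2)^{1/2}g_\vartheta(y')^{-\theta}dy'.$$
Since $b\ge2R$, equality holds if $\rho$ is carried by $B_R$. By Hölder's inequality, the right side is minimal exactly when $g_\vartheta$ is the probability density proportional to $(R^2-|y'|^2)_+^{1/(2+2\theta)}$.

The stated density has this projection in every direction, so it is a minimizer. Any other minimizer has the same projection in almost every direction, and hence the same Fourier transform. The minimizer is therefore unique, and Theorem 5.5 applies. ∎
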